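\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf On the Zeros of Multirate Linear Systems\\ with Arbitrary Periodic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the zeros of discrete-time linear systems whose outputs are sampled according to an arbitrary periodic pattern. Any number of rates and offsets is allowed, and inputs may also be set to zero periodically. The zeros in question are those of the associated blocked system. It is shown that, for generic parameter matrices, a tall or fat blocked system has no finite nonzero zeros, whatever its normal rank. For tall systems this was known for one fast and one slow output rate and, in part, for two coprime rates. The generic normal rank, minimal indices and zero structure at the origin and at infinity are also determined, by integer recursions over one period, and so is the generic number of finite nonzero zeros of a square system. The proofs rest on the fact that a totally positive parameter matrix produces the generic structure for all patterns at once.
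\end{abstract}

\section{Introduction}\label{sec:intro}

Signals recorded at several rates occur in sampled-data control, in signal processing and in econometrics. An economic data set may contain monthly, quarterly and annual series, and the sensors of a plant may take turns on a shared channel. Such a system is periodic, and it is normally analyzed by blocking, that is, by collecting the signals of one period into a single vector \cite{bittanti}. Its zeros are then taken to be the zeros of the resulting time-invariant system \cite{bolzern,grasselli}.

The absence of zeros is a valuable property. It permits the inputs of a left invertible system to be recovered from finitely many outputs, and it reduces the identification of a factor model to that of an autoregression \cite{deistler}. A single-rate system with more outputs than inputs, called a tall system, generically has no zeros \cite{anderson}, and this remains so after blocking \cite{zamani2011,zamaniscl}. These results do not settle the multirate case, because the blocked matrices are built from one quadruple $(A,B,C,D)$ and are far from generic.

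The closest earlier work is that of Zamani, Bottegal and Anderson \cite{zba}, which completes \cite{zamaniacc}. It treats two output streams, one observed at every instant and the other at every $N$-th instant. Its main theorem states that a tall blocked system of this kind generically has no finite nonzero zeros. The same paper finds the normal rank and the geometric multiplicities of the zeros at the origin and at infinity, and its 2013 version closes by proposing the case of two coprime rates. For that case, the same authors \cite{coprime} proved generic minimality and exhibited situations, with a system matrix of full column rank, in which there are generically no finite nonzero zeros. We know of no result covering all pairs of coprime rates, or general configurations of three or more rates.

The objective of this paper is to solve the problem for every periodic sampling pattern and all dimensions. At each instant an arbitrary subset of the outputs is observed and an arbitrary subset of the inputs is active, the other inputs being zero. We prove that, for generic $(A,B,C,D)$, a nonsquare blocked system has no finite nonzero zeros. We also obtain its whole Kronecker structure. For a square system we obtain the same information, count the finite nonzero zeros and show that they are generically simple. The minimal indices and the sizes of the Jordan blocks, which are part of this description, are not given in \cite{zba} even for two rates. One consequence is that, for a suitable blocking delay, the blocked output of a generic tall system obeys a finite autoregression of explicit order. Inputs passed through a zero-order hold are not covered, and we show by an example that the main theorem fails for them.

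If the parameters at different instants were independent, the question would belong to the theory of general representations of quivers \cite{kac}, which for period one gives the generic form of an unstructured pencil \cite{demmel}. The difficulty is that the same parameters recur at every instant. A similar difficulty was overcome in coding theory \cite{hutchinson}, for the minors of a block Toeplitz matrix over a horizon limited by the state dimension. Our approach is to arrange $A,B,C,D$ in one matrix and to take that matrix totally positive. No cancellation can then occur in the relevant minors, for any pattern or horizon. Totally positive matrices form an open set, so the ranks found for them are the generic ranks. The tools from total positivity are classical \cite{gk}, and periodic totally nonnegative matrices have been studied in \cite{lam}. The use of the Kronecker form for multirate zeros is taken from \cite{zba}.

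Section \ref{sec:finite} formulates the problem and deals with the normal rank, the minimal indices and the finite nonzero zeros. Section \ref{sec:origin} turns to the origin and infinity and draws some consequences. Section \ref{sec:conclusion} concludes the paper, and three proofs are collected in the appendix.

\section{Blocked systems with arbitrary sampling patterns -- finite nonzero zeros}\label{sec:finite}

We begin with the formulation of the problem. The underlying system is
\begin{equation}\label{eq:lti}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with $x(t)\in\R^n$, $n\ge1$, $u(t)\in\R^m$ and $y(t)\in\R^p$. A \emph{sampling pattern} of period $N$ consists of two $N$-periodic sequences of possibly empty sets $\mathcal I_t\subseteq\{1,\dots,m\}$ and $\mathcal O_t\subseteq\{1,\dots,p\}$. At time $t$, the inputs outside $\mathcal I_t$ are zero and only the outputs in $\mathcal O_t$ are observed. Let $\hat u(t)\in\R^{m(t)}$ and $\hat y(t)\in\R^{p(t)}$ collect the active inputs and the observed outputs, in their original order. Then
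\begin{equation}\label{eq:periodic}
\begin{bmatrix}\hat y(t)\\ x(t+1)\end{bmatrix}=G(t)\begin{bmatrix}x(t)\\ \hat u(t)\end{bmatrix},\qquad G(t+N)=G(t),
\end{equation}
where $G(t)$ is obtained by deleting the unobserved rows and the inactive columns of
\begin{equation}\label{eq:G}
G\triangleq\begin{bmatrix}C&D\\ A&B\end{bmatrix}.
\end{equation}
The order of the blocks in \eqref{eq:G} will be essential.

Fix an integer $\tau$, the \emph{blocking delay}, which matters only modulo $N$. Put $x_\tau(k)=x(\tau+kN)$, and let $U_\tau(k)$ and $Y_\tau(k)$ stack, in chronological order, the vectors $\hat u(t)$ and $\hat y(t)$ for $\tau+kN\le t<\tau+(k+1)N$. Iterating \eqref{eq:periodic} gives the blocked system $\Sigma_\tau$,
\begin{equation}\label{eq:blocked}
x_\tau(k+1)=A_\tau x_\tau(k)+B_\tau U_\tau(k),\qquad Y_\tau(k)=C_\tau x_\tau(k)+D_\tau U_\tau(k).
\end{equation}
It has $\bar m=\sum_{t=0}^{N-1}m(t)$ inputs and $\bar p=\sum_{t=0}^{N-1}p(t)$ outputs. With $\Delta\triangleq\bar m-\bar p$, it is called \emph{tall}, \emph{square} or \emph{fat} according as $\Delta<0$, $\Delta=0$ or $\Delta>0$. Zeros are understood as in \cite{zba}.

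\begin{definition}\label{def:zero}
The system matrix of $\Sigma_\tau$ is
\[
M_\tau(Z)=\begin{bmatrix}ZI-A_\tau&-B_\tau\\ C_\tau&D_\tau\end{bmatrix}.
\]
Let $\nu$ be its normal rank. The geometric multiplicity of $Z_0\in\mathbb C$ is $\nu-\rank M_\tau(Z_0)$, and that of infinity is $\nu-n-\rank D_\tau$. A point is a zero of $\Sigma_\tau$ if its geometric multiplicity is positive.
\end{definition}

\begin{example}\label{ex:coprime}
Let $n=m=3$, with all inputs active. Three outputs are observed at the multiples of $2$ and five others at the multiples of $3$. Then $N=6$, $\bar m=18$ and $\bar p=19$, so the system is tall. We shall see that the $22\times21$ matrix $M_\tau(Z)$ generically has normal rank $20$. The example thus lies outside both the setting of \cite{zba} and the full column rank setting of \cite{coprime}.
\end{example}

A property holds \emph{generically} if it holds for all $(A,B,C,D)$ outside a proper algebraic set, which may depend on the dimensions and the pattern. A matrix is \emph{totally positive} if all its minors are positive. The totally positive matrices of a given size form an open set. This set is not empty, since by Cauchy's determinant formula it contains the matrix with entries $1/(i+j)$. Our results are proved under the following hypothesis.

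\begin{assumption}\label{as}
One of the following holds.
\begin{enumerate}
\item[(a)] The system \eqref{eq:periodic} is obtained from \eqref{eq:lti} with a given sampling pattern, and $(A,B,C,D)$ is generic.
\item[(b)] The system \eqref{eq:periodic} is any periodic system in which every $G(t)$ is totally positive.
\end{enumerate}
\end{assumption}

If $G$ is totally positive, then (b) holds for every pattern. We treat (b) first and deduce (a) from it. Throughout, we write
\[
a_+\triangleq\max\{a,0\},\qquad \langle a\rangle\triangleq\min\{a_+,n\},
\]
and an empty determinant equals one.

\subsection{Totally positive systems}

A subspace of $\R^n$ of dimension $q$ is called \emph{positive} if it has an $n\times q$ basis matrix whose $q\times q$ minors are all positive. In particular, $\{0\}$ and $\R^n$ are positive. The next lemma concerns the usual recursion for the states reachable with zero output \cite{trentelman}. It shows that this recursion preserves positivity, so that its dimensions can be found by counting.

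\begin{lemma}\label{lem:step}
Let $G'$ be a totally positive matrix of size $(p'+n)\times(n+m')$, with $p',m'\ge0$, and let $\mathcal S\subseteq\R^n$ be a positive subspace of dimension $q$. Define
\begin{align*}
\mathcal S^+&=\left\{\xi\in\R^n:\begin{bmatrix}0\\ \xi\end{bmatrix}=G'\begin{bmatrix}x\\ u\end{bmatrix}\text{ for some }x\in\mathcal S,\ u\in\R^{m'}\right\},\\
\mathcal K&=\left\{(x,u)\in\mathcal S\times\R^{m'}:G'\begin{bmatrix}x\\ u\end{bmatrix}=0\right\}.
\end{align*}
Then $\mathcal S^+$ is positive, $\dim\mathcal S^+=\langle q+m'-p'\rangle$ and $\dim\mathcal K=(q+m'-p'-n)_+$.
\end{lemma}

\begin{IEEEproof}
Let $X$ be a basis matrix of $\mathcal S$ with positive maximal minors. Put $H=G'\diag(X,I_{m'})$ and $l=\min\{q+m',p'+n\}$, and note that $l\ge q$. Consider the first $l$ columns of $\diag(X,I_{m'})$. Each of their $l\times l$ minors is either zero or a maximal minor of $X$, and at least one is nonzero. By the Cauchy--Binet formula, all $l\times l$ minors of the first $l$ columns of $H$ are positive. Hence $\rank H=l$ and $\dim\mathcal K=q+m'-l$, as claimed. For $\mathcal S^+$ there are three cases.

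If $q+m'\ge p'+n$, then $H$ has full row rank and $\mathcal S^+=\R^n$.

If $q+m'\le p'$, then the first $p'$ rows of $H$ have full column rank and $\mathcal S^+=\{0\}$.

Otherwise $p'<l=q+m'<p'+n$. The first $p'$ rows of $H$ are independent, because they take part in a nonzero $l\times l$ minor. Thus there is a nonsingular $T$ with
\[
HT=\begin{bmatrix}I_{p'}&0\\ \ast&X^+\end{bmatrix},
\]
and the $n\times(l-p')$ matrix $X^+$ is a basis matrix of $\mathcal S^+$. Every maximal minor of $X^+$ equals a maximal minor of $HT$ containing the first $p'$ rows, and is therefore a positive multiple of $\det T$. After changing the sign of one column of $X^+$ if necessary, all these minors are positive.
\end{IEEEproof}

The lemma leads to a walk on $\{0,\dots,n\}$. Define
\[
d(t)\triangleq m(t)-p(t),\qquad h(j)\triangleq\sum_{i=0}^{j-1}d(\tau+i),\quad j\ge0,
\]
so that $h(0)=0$ and $h(N)=\Delta$. The \emph{walk from $a$} is the sequence
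\begin{equation}\label{eq:walk}
q_0=a,\qquad q_{j+1}=\langle q_j+d(\tau+j)\rangle,
\end{equation}
and its \emph{overflow} at step $j$ is $(q_j+d(\tau+j)-n)_+$. Write $\varphi_k(a)=q_{kN}$ for its position after $k$ periods, and $O_k(a)$ for its total overflow during these periods. We also need the backward recursion
\begin{equation}\label{eq:back}
\gamma_N=0,\qquad \gamma_j=\langle\gamma_{j+1}-d(\tau+j)\rangle,\quad j=N-1,\dots,0.
\end{equation}
All our results are expressed through the four integers
\begin{equation}\label{eq:four}
\alpha\triangleq\varphi_1(0),\qquad r\triangleq O_1(0),\qquad \gamma\triangleq\gamma_0,\qquad
c\triangleq\Big(n-\max_{0\le j\le N}h(j)+\min_{0\le j\le N}h(j)\Big)_+ .
\end{equation}
They depend only on $n$, $\tau$ and the numbers $d(t)$. We abbreviate
\begin{equation}\label{eq:derived}
\begin{gathered}
\delta_R=(\alpha-\gamma)_+,\qquad \delta_L=(\gamma-\alpha)_+,\qquad \delta=|\alpha-\gamma|,\qquad e=c+\delta,\\
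\rho=r+\delta_R,\qquad z_\infty=\min\{\alpha,\gamma\},\qquad z_0=n-c-\max\{\alpha,\gamma\},
\end{gathered}
\end{equation}
and note that $n=e+z_0+z_\infty$.

\begin{lemma}\label{lem:walk}
If $c>0$, then $r=0$ and $\alpha-\gamma=\Delta$. Whatever the value of $c$, for every $k\ge1$ one has
\begin{equation}\label{eq:walkvalues}
\begin{aligned}
O_k(0)&=k\rho-\min\{k\delta_R,e\},&\qquad O_k(0)+\varphi_k(0)&=k\rho+z_\infty,\\
O_k(n)&=k\rho+z_0,&\qquad O_k(n)+\varphi_k(n)&=k\rho+n-\min\{k\delta_L,e\}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Normal rank and minimal indices}

To pass from the walk to the system matrix we use Kronecker's theorem. Let $J_s(\lambda)$ be the Jordan block of size $s$ with eigenvalue $\lambda$. For $\epsilon\ge0$, let $L_\epsilon=Z[\,I_\epsilon\ \ 0\,]-[\,0\ \ I_\epsilon\,]$, a pencil of size $\epsilon\times(\epsilon+1)$.

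\begin{theorem}[Kronecker, see \cite{gantmacher}]\label{th:kronecker}
By constant nonsingular complex row and column transformations, any pencil $ZE-F$ can be reduced to a direct sum of blocks of the types
\[
L_{\epsilon},\qquad L_{\eta}^T,\qquad ZI-J_s(\lambda),\qquad ZJ_s(0)-I .
\]
The blocks are unique up to their order.
\end{theorem}

The numbers $\epsilon$ and $\eta$ are the right and left \emph{minimal indices}. The normal rank is the number of columns less the number of right minimal indices. Blocks of the third type describe the finite zeros $\lambda$. Blocks of the last type are said to lie at infinity, and one of size $s\ge2$ represents an infinite zero of order $s-1$.

It is classical that the block sizes can be recovered from ranks of block bidiagonal matrices, and we use the following version. A \emph{chain} of length $k\ge1$ is a tuple of vectors $(w_0,\dots,w_{k-1})$ with $Ew_{j+1}=Fw_j$ for $0\le j\le k-2$. Let $K_k$ be the dimension of the space of such chains. Let $K_k^E$, $K_k^F$ and $K_k^{EF}$ be the dimensions of the subspaces defined by $Ew_0=0$, by $Fw_{k-1}=0$ and by both conditions, respectively.

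\begin{lemma}\label{lem:chains}
Suppose that $ZE-F$ has right minimal indices $\epsilon_1,\dots,\epsilon_R$, left minimal indices $\eta_i$, blocks of sizes $s_i^0$ at the origin and $s_i^\infty$ at infinity, and blocks of total size $f$ at the finite nonzero points. Then
\begin{align*}
K_k^{EF}&=\sum_i(k-\epsilon_i)_+,\qquad
K_k^F=kR+\sum_i\min\{s_i^0,k\},\qquad
K_k^E=kR+\sum_i\min\{s_i^\infty,k\},\\
K_k&=kR+\sum_i\epsilon_i+\sum_i s_i^0+\sum_i s_i^\infty+f+\sum_i(\eta_i+1-k)_+ .
\end{align*}
In particular, $f=K_k-K_k^E-K_k^F+K_k^{EF}$ for all large $k$.
\end{lemma}

\begin{IEEEproof}
The four dimensions are invariant under the transformations of Theorem \ref{th:kronecker} and additive over direct sums, so it suffices to examine single blocks.

For $L_\epsilon$, a chain consists of the successive windows of length $\epsilon+1$ of a scalar sequence of length $k+\epsilon$. The two end conditions set its first $\epsilon$ and its last $\epsilon$ terms to zero.

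For $L_\eta^T$, a chain is determined by $w_0$, which is subject only to the vanishing of its last $\min\{k-1,\eta\}$ entries. Since $E$ and $F$ are injective, either end condition makes the chain zero.

For $ZI-J_s(\lambda)$, the chains are $w_j=J_s(\lambda)^jw_0$, and the end conditions read $w_0=0$ and $J_s(\lambda)^kw_0=0$. A block at infinity behaves like a block at the origin with the two ends exchanged.
\end{IEEEproof}

\begin{proposition}\label{prop:chains}
Under Assumption \ref{as}, the pencil $M_\tau(Z)$ satisfies, for all $k\ge1$,
\begin{equation}\label{eq:K}
\begin{aligned}
K_k^{EF}&=k\rho-\min\{k\delta_R,e\},&\qquad K_k^E&=\bar m+(k-1)\rho+z_\infty\min\{k-1,1\},\\
K_k^F&=k\rho+z_0,&\qquad K_k&=\bar m+(k-1)\rho+n-\min\{(k-1)\delta_L,e\}.
\end{aligned}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Assume (b) first. Let $a\in\{0,n\}$, and let $\mathcal S_0$ be the subspace of $\R^n$ of dimension $a$. Let $\mathcal T_j$ be the space of tuples $(x(\tau),\hat u(\tau),\dots,\hat u(\tau+j-1))$ with $x(\tau)\in\mathcal S_0$ that give $\hat y(t)=0$ for $\tau\le t<\tau+j$. Denote by $\mathcal S_j$ and $\mathcal N_j$ the image and the kernel of the map sending such a tuple to $x(\tau+j)$.

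Apply the notation of Lemma \ref{lem:step} to $G(\tau+j)$ and $\mathcal S_j$. Then $\mathcal S_{j+1}=\mathcal S_j^+$. Also, the map sending an element of $\mathcal N_{j+1}$ to $(x(\tau+j),\hat u(\tau+j))$ is onto $\mathcal K$, and its kernel is isomorphic to $\mathcal N_j$. By induction, $\mathcal S_j$ is positive, its dimension is the position $q_j$ of the walk from $a$, and $\dim\mathcal N_j$ is the total overflow in the first $j$ steps. Consequently
\[
\dim\mathcal N_{kN}=O_k(a),\qquad \dim\mathcal T_{kN}=O_k(a)+\varphi_k(a),\qquad k\ge0 .
\]

Now $M_\tau(Z)=ZE-F$ with
\[
E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad F=\begin{bmatrix}A_\tau&B_\tau\\-C_\tau&-D_\tau\end{bmatrix}.
\]
Writing $w_j=(x_\tau(j),U_\tau(j))$, we see that a chain of length $k$ is a trajectory with zero output over $k-1$ periods, together with an arbitrary $U_\tau(k-1)$. The condition $Ew_0=0$ means $x_\tau(0)=0$. The condition $Fw_{k-1}=0$ means $Y_\tau(k-1)=0$ and $x_\tau(k)=0$. Therefore
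\begin{align*}
K_k^{EF}&=O_k(0),& K_k^E&=\bar m+O_{k-1}(0)+\varphi_{k-1}(0),\\
K_k^F&=O_k(n),& K_k&=\bar m+O_{k-1}(n)+\varphi_{k-1}(n),
\end{align*}
and \eqref{eq:K} follows from Lemma \ref{lem:walk}, together with $O_0(a)=0$ and $\varphi_0(a)=a$.

Next assume (a). Each dimension in \eqref{eq:K} is the nullity of a matrix whose entries are polynomials in $(A,B,C,D)$, so it takes its least value outside a proper algebraic set. Such a set has no interior, and hence does not contain all totally positive $G$. The least value is thus the one given in \eqref{eq:K}. It follows that \eqref{eq:K} holds generically for all $k\le n+\bar m+2$ simultaneously. No minimal index or Jordan block size exceeds the number $n+\bar m$ of columns. By Lemma \ref{lem:chains}, the four sequences are therefore affine in $k$ for $k\ge n+\bar m+1$, for every choice of parameters. The generic sequences then agree with the totally positive ones for all $k$.
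\end{IEEEproof}

\begin{theorem}\label{th:rank}
Under Assumption \ref{as}, $M_\tau(Z)$ has normal rank $n+\bar m-\rho$. It has $\rho$ right and $\rho-\Delta$ left minimal indices, of which exactly $\delta$ in all are nonzero. If $\delta>0$, the nonzero indices have sum $e$ and differ from one another by at most one. They are right indices if $\alpha>\gamma$ and left indices if $\alpha<\gamma$.
\end{theorem}

\begin{IEEEproof}
Comparing the growth of $K_k^F$ in Lemma \ref{lem:chains} and in \eqref{eq:K} gives $R=\rho$, and hence the normal rank. There are $n+\bar p$ rows, so the number of left indices is $\rho-\Delta$. With $K_0^{EF}=0$, the same comparison gives, for $k\ge1$,
\begin{align*}
\#\{i:\epsilon_i\ge k\}&=\rho-K_k^{EF}+K_{k-1}^{EF}=\min\{k\delta_R,e\}-\min\{(k-1)\delta_R,e\},\\
\#\{i:\eta_i\ge k\}&=\rho-K_{k+1}+K_k=\min\{k\delta_L,e\}-\min\{(k-1)\delta_L,e\}.
\end{align*}
If $\delta=0$, both sequences vanish. If $\delta>0$, one of them vanishes. The other equals $\delta$ for $k\le\lfloor e/\delta\rfloor$, vanishes for $k>\lceil e/\delta\rceil$, and has sum $e$. Since $e\ge\delta$, the claims follow.
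\end{IEEEproof}

Substituting \eqref{eq:K} in the last formula of Lemma \ref{lem:chains} and using $n=e+z_0+z_\infty$, we obtain
\[
f=e-\min\{(k-1)\delta_L,e\}-\min\{k\delta_R,e\}\qquad\text{for all large }k.
\]
Under Assumption \ref{as}, the total algebraic multiplicity of the finite nonzero zeros is therefore
\begin{equation}\label{eq:f}
f=\begin{cases}c&\text{if }\alpha=\gamma,\\ 0&\text{if }\alpha\ne\gamma.\end{cases}
\end{equation}

\subsection{Case $\bar p\ne\bar m$}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider any dimensions $n,m,p$ and any periodic sampling pattern with $\bar p\ne\bar m$. For generic $(A,B,C,D)$ and every $\tau$, the rank of $M_\tau(Z_0)$ equals the normal rank at every $Z_0\in\mathbb C\setminus\{0\}$, so that $\Sigma_\tau$ has no finite nonzero zeros. The same holds for every periodic system \eqref{eq:periodic} with $\bar p\ne\bar m$ whose matrices $G(t)$ are totally positive.
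\end{theorem}

\begin{IEEEproof}
If $c=0$, then $f=0$ by \eqref{eq:f}. If $c>0$, Lemma \ref{lem:walk} gives $\alpha-\gamma=\Delta\ne0$, and again $f=0$.
\end{IEEEproof}

\subsection{Case $\bar p=\bar m$}

For a square system $h$ is periodic, and so $c$ does not depend on $\tau$.

\begin{proposition}\label{prop:square}
Let $\bar p=\bar m$ and $c>0$, and let every $G(t)$ be totally positive. Then there are $c$ distinct real numbers of sign $(-1)^{\bar m}$ at which $M_\tau(Z)$ is singular for every $\tau$.
\end{proposition}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The proof uses the compound matrix argument of Gantmacher and Krein \cite{gk}. A related real-rootedness property of planar networks on a cylinder was conjectured in \cite{galashin} and proved in \cite{pylyavskyy}.

\begin{theorem}\label{th:square}
Let $\bar p=\bar m$. Under Assumption \ref{as}, $\Sigma_\tau$ has exactly $c$ finite nonzero zeros, each of algebraic multiplicity one.
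\end{theorem}

\begin{IEEEproof}
For $c=0$ this is \eqref{eq:f}. For $c>0$, Lemma \ref{lem:walk} gives $\alpha=\gamma$ and $\rho=0$, so $M_\tau(Z)$ is a nonsingular square pencil with $f=c$. By Lemma \ref{lem:chains} and the value of $K_k^F$, its blocks at the origin have total size $z_0$. Thus $\det M_\tau(Z)=Z^{z_0}\chi(Z)$, with $\deg\chi=c$ and $\chi(0)\ne0$. Under (b), the roots of $\chi$ are distinct by Proposition \ref{prop:square}. Under (a), the discriminant formed from the coefficients of $Z^{z_0},\dots,Z^{z_0+c}$ in $\det M_\tau(Z)$ is a polynomial in the parameters. It is nonzero for totally positive $G$, and hence generically.
\end{IEEEproof}

\section{Blocked systems with arbitrary sampling patterns -- zeros at the origin and infinity}\label{sec:origin}

Unlike the zeros considered so far, those at the origin and at infinity depend on the blocking delay. The next theorem determines them and completes the description of the Kronecker structure.

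\begin{theorem}\label{th:origin}
Under Assumption \ref{as}, the following hold for tall, square and fat systems alike.
\begin{enumerate}
\item The origin has geometric multiplicity $z_0=n-c-\max\{\alpha,\gamma\}$, and all Jordan blocks at the origin have size one.
\item Infinity has geometric multiplicity $z_\infty=\min\{\alpha,\gamma\}$, and all infinite zeros have order one.
\end{enumerate}
In particular, a nonsquare $\Sigma_\tau$ has no zeros at all if and only if $c+|\alpha-\gamma|=n$.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:chains} and \eqref{eq:K}, $\sum_i\min\{s_i^0,k\}=z_0$ for all $k\ge1$, which is the first statement. Likewise $\sum_i\min\{s_i^\infty,k\}$ equals $\bar m-\rho$ for $k=1$ and $\bar m-\rho+z_\infty$ for $k\ge2$. Hence exactly $z_\infty$ of the blocks at infinity have size two, and the others have size one. Moreover $\dim\ker D_\tau=K_2^E-\bar m=\rho+z_\infty$. Together with Theorem \ref{th:rank}, this shows that the multiplicity in Definition \ref{def:zero} is $z_\infty$. The last claim follows from Theorem \ref{th:main} and $z_0+z_\infty=n-e$.
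\end{IEEEproof}

The formulas simplify when the state dimension is large enough. For $\bar p\ge\bar m$, let
\[
g\triangleq\max_{t,\ L\ge0}\ \sum_{i=t}^{t+L-1}d(i)
\]
be the largest excess of inputs over outputs in any time window. Since $\Delta\le0$, it is attained with $L<N$.

\begin{corollary}\label{cor:full}
Let $\bar p\ge\bar m$ and let Assumption \ref{as} hold. Then $M_\tau(Z)$ has full column normal rank if and only if $n\ge g$. In that case
\[
z_0=\max_{0\le j\le N}h(j),\qquad z_\infty=\max_{0\le j\le N}\big(h(N)-h(j)\big).
\]
\end{corollary}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Thus, when $n\ge g$, the multiplicity of the origin is the largest input excess in an initial part of the block, and that of infinity is the largest input excess in a final part. The next corollary gives the property that motivates the problem in econometrics. It needs no assumption on the normal rank.

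\begin{corollary}\label{cor:ar}
Let $\bar p>\bar m$ and let Assumption \ref{as} hold. There is a delay $\tau$, depending only on the numbers $d(t)$, for which $\Sigma_\tau$ has no zeros except possibly at the origin. For this delay and $\ell=1+\lceil c/(\bar p-\bar m)\rceil$, there are matrices $\Phi_i$ such that every trajectory satisfies
\[
Y_\tau(k)=\Phi_1Y_\tau(k-1)+\dots+\Phi_\ell Y_\tau(k-\ell)+D_\tau U_\tau(k),\qquad k\ge\ell .
\]
\end{corollary}

\begin{IEEEproof}
Let $t^*$ minimize $P(t)=\sum_{i=0}^{t-1}d(i)$ over $N\le t\le2N$. As $P(t)>P(t+N)$, it also minimizes $P$ over $0\le t\le2N$. For $\tau=t^*-N$ we then have $h(j)\ge h(N)$ for $0\le j\le N$. By induction, the walk from $0$ obeys $q_j\le\max_{0\le i\le j}(h(j)-h(i))$. Hence $\alpha=0$, so that $z_\infty=0$ and $\delta_L=\delta$. With Theorems \ref{th:main} and \ref{th:origin} this proves the first claim.

The trajectories with zero output over $\ell$ periods form a space of dimension $K_{\ell+1}-\bar m$. Those which also have $x_\tau(\ell)=0$ form a subspace of dimension $K_\ell^F$. By \eqref{eq:K}, the two dimensions differ by $(c+\delta-\ell\delta)_+$. This is zero if $c=0$. It is also zero if $c>0$, because then $\delta=\bar p-\bar m$. So $x_\tau(\ell)$ vanishes whenever $Y_\tau(0),\dots,Y_\tau(\ell-1)$ do, and it is therefore a linear function of them. Time invariance and \eqref{eq:blocked} complete the proof.
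\end{IEEEproof}

Systems without direct feedthrough are not generic in the sense used above, but they can be reduced to the same analysis.

\begin{corollary}\label{cor:proper}
Let $D=0$ and let $(A,B,C)$ be generic. Then the conclusions of Theorems \ref{th:rank}, \ref{th:main}, \ref{th:square} and \ref{th:origin} hold for every pattern to which they apply, provided that $\alpha,r,\gamma,c$ are computed from the $2N$ increments
\[
-p(\tau),\ m(\tau),\ -p(\tau+1),\ m(\tau+1),\ \dots,\ -p(\tau+N-1),\ m(\tau+N-1).
\]
\end{corollary}

\begin{IEEEproof}
Take totally positive matrices $\left[\begin{smallmatrix}C\\ A'\end{smallmatrix}\right]$ and $[\,A''\ \ B\,]$, and put $A=A''A'$. Split each time step in two. The first half has no inputs, produces $\hat y(t)$ and replaces $x$ by $x'=A'x$. The second half has no outputs and replaces $x'$ by $A''x'+Bu(t)$. The resulting system of period $2N$ satisfies (b), and blocking it with delay $2\tau$ gives $\Sigma_\tau$. For a fixed nonsingular $A''$, small changes of $(A',B,C)$ preserve total positivity and fill an open set of triples $(A,B,C)$. Such an open set is all that was used to pass from (b) to (a) in Proposition \ref{prop:chains} and Theorem \ref{th:square}.
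\end{IEEEproof}

\begin{remark}
Suppose that all inputs are active and that the $i$-th of several output streams, of dimension $p_i$, is observed at the multiples of $\omega_i$. The system is tall when $\sum_ip_i/\omega_i>m$, and then it generically has no finite nonzero zeros. This answers the question on coprime rates in \cite{zba}. A window of length $L$ contains at least $\lfloor L/\omega_i\rfloor$ multiples of $\omega_i$, with equality for all $i$ if it starts at $t=1$. Hence
\[
g=\max_{0\le L<N}\Big(mL-\sum_ip_i\lfloor L/\omega_i\rfloor\Big).
\]
In Example \ref{ex:coprime} we have $(d(0),\dots,d(5))=(-5,3,0,-2,0,3)$ and $g=4>n$. For every $\tau$ one finds $c=0$ and $\rho=1$, and the remaining values are as follows.
\[
\begin{array}{c|cccccc}
\tau&0&1&2&3&4&5\\ \hline
(\alpha,\gamma,r)&(3,3,1)&(0,0,1)&(3,2,0)&(3,2,0)&(1,0,0)&(1,0,0)\\
z_0&0&3&0&0&2&2\\
z_\infty&3&0&2&2&0&0
\end{array}
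\]
\end{remark}

\begin{remark}
The setting of \cite{zba} is $\omega_1=1$, $\omega_2=N$, and its harder case is $b=m-p_1\ge0$ with $p_2>Nb$. For $1\le\tau\le N$, put $b_1=(\tau-1)b$ and $b_2=(N-\tau)b$. Then \eqref{eq:four} gives
\[
\alpha=\min\{n,b_1\},\quad r=(b_1-n)_++(b_2-n)_+,\quad \gamma=(\min\{n,p_2-b\}-b_2)_+,\quad c=(n-p_2+b)_+ .
\]
Hence $\rho=(b_1+b_2-n)_+$, $z_\infty=\min\{b_1,(n-b_2)_+\}$ and $z_0=\min\{b_2,(n-b_1)_+\}$. These agree with the normal rank and the multiplicities found in \cite{zba}.
\end{remark}

\begin{remark}
If $\bar m,\bar p\ge1$, then $\Sigma_\tau$ is minimal under Assumption \ref{as}, so its zeros are also those of its transfer function. Indeed, deleting all outputs leaves a fat system with $\gamma=0$, $\alpha=\min\{n,\bar m\}$ and $c=(n-\bar m)_+$. By Theorems \ref{th:main} and \ref{th:origin} it has no finite zeros, which means that $(A_\tau,B_\tau)$ is reachable. Deleting all inputs gives observability in the same way.
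\end{remark}

\begin{remark}
Inactive inputs must be zero rather than held. Take $m=2$ and one output observed at every instant, and hold both inputs constant over blocks of $N=3$ steps. The blocked system has three outputs and two inputs. Its feedthrough matrix contains the rows $D$ and $D+CB$, so its system matrix generically has full column normal rank. However, the $n+1$ equations $x=Ax+Bu$, $Cx+Du=0$ in $n+2$ unknowns always have a nonzero solution. Thus $Z=1$ is generically a zero of this tall system.
\end{remark}

Table \ref{tab} collects the results on ranks and zeros.

\begin{table}[h!]
\caption{Structure of $\Sigma_\tau$ under Assumption \ref{as}, with $\alpha,r,\gamma,c$ from \eqref{eq:four}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Tall or fat, $\bar p\ne\bar m$ & Square, $\bar p=\bar m$\\ \hline
Finite nonzero zeros & none & $c$, all simple\\ \hline
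Zeros at the origin & \multicolumn{2}{c|}{$n-c-\max\{\alpha,\gamma\}$, all of order one}\\ \hline
Zeros at infinity & \multicolumn{2}{c|}{$\min\{\alpha,\gamma\}$, all of order one}\\ \hline
Normal rank of $M_\tau(Z)$ & \multicolumn{2}{c|}{$n+\bar m-r-(\alpha-\gamma)_+$}\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

The generic Kronecker structure of a blocked multirate system has been found for every periodic pattern of observed outputs and active inputs. Tall and fat systems generically have no finite nonzero zeros, and square systems generically have an explicit number of simple ones. The structure depends on how many inputs and outputs are present at each instant, but not on which ones they are. Since there are countably many patterns, almost every system has this structure for all of them simultaneously, and every totally positive matrix \eqref{eq:G} provides an explicit example. A natural next step is to treat held inputs, which can force a zero on the unit circle, and outputs that are averaged between samples.

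\appendix

\subsection{Proof of Lemma \ref{lem:walk}}

In this proof, $\max h$ and $\min h$ are taken over $0\le j\le N$. For $i\in\{1,\dots,n\}$, consider the sequence $i+h(j)$, $0\le j\le N$. Call the index $i$
\begin{itemize}
\item \emph{interior} if the sequence stays in $\{1,\dots,n\}$;
\item \emph{low} if its first value outside this set is at most $0$;
\item \emph{high} if its first value outside this set is at least $n+1$.
\end{itemize}

We first locate the three classes. We claim that, for $0\le j\le N$ and $1\le i\le n$, the sequence $i+h(l)-h(j)$, $j\le l\le N$, leaves $\{1,\dots,n\}$ and first does so downwards exactly when $i\le\gamma_j$. For $j=N$ neither condition is ever met. Suppose that the claim holds for $j+1$. A first exit downwards from time $j$ means that either $i+d(\tau+j)\le0$ or $1\le i+d(\tau+j)\le\gamma_{j+1}$. This is equivalent to $i\le\gamma_{j+1}-d(\tau+j)$, and by \eqref{eq:back} to $i\le\gamma_j$. The claim follows, and so the low indices are $1,\dots,\gamma$.

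The interior indices are those with $-\min h<i\le n-\max h$, and there are $c$ of them. Suppose $c>0$. An index $i>-\min h$ is not low. An index $i\le-\min h$ is not interior, and it is not high because $i+\max h<n$. Hence $\gamma=-\min h$. Whether or not $c>0$, the interior indices are therefore $\gamma+1,\dots,\gamma+c$, and the high ones are $\gamma+c+1,\dots,n$.

Next compare the walks from $i-1$ and from $i$ over one period. Until $i+h(j)$ leaves $\{1,\dots,n\}$, they equal $i-1+h(j)$ and $i+h(j)$, and neither overflows. If $i$ is interior, they thus end one unit apart. If $i$ is low, they merge at $0$ and have the same total overflow. If $i$ is high, they merge at $n$, and the upper walk has one more unit of overflow. Summing over $i\le a$ gives
\begin{equation}\label{eq:oneperiod}
\varphi_1(a)=\alpha+\min\{(a-\gamma)_+,c\},\qquad O_1(a)=r+(a-\gamma-c)_+ .
\end{equation}
If $c>0$, the index $\gamma+1$ is interior, so that $\varphi_1(\gamma)=\gamma+\Delta$ and $O_1(\gamma)=0$. By \eqref{eq:oneperiod} this says $\alpha=\gamma+\Delta$ and $r=0$, which is the first assertion.

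It remains to iterate \eqref{eq:oneperiod}, using $\varphi_{k+1}(a)=\varphi_1(\varphi_k(a))$ and $O_{k+1}(a)=O_k(a)+O_1(\varphi_k(a))$. The starting values are
\[
\varphi_1(0)=\alpha,\qquad O_1(0)=r,\qquad \varphi_1(n)=\alpha+c,\qquad O_1(n)=r+n-\gamma-c=\rho+z_0 .
\]

Suppose first that $\alpha\le\gamma$, so that $\rho=r$ and $z_\infty=\alpha$. For $0\le b\le c$ we have $\varphi_1(\alpha+b)=\alpha+(b-\delta)_+$ and $O_1(\alpha+b)=\rho$. Hence, for $k\ge1$,
\[
\varphi_k(0)=\alpha,\qquad O_k(0)=k\rho,\qquad \varphi_k(n)=\alpha+(e-k\delta)_+,\qquad O_k(n)=k\rho+z_0 .
\]
Since $n=e+z_0+z_\infty$, this is \eqref{eq:walkvalues}.

Suppose now that $\alpha>\gamma$, so that $\rho=r+\delta$ and $z_\infty=\gamma$. For $0\le b\le c$ we have
\[
\varphi_1(\alpha+b)=\alpha+\min\{b+\delta,c\},\qquad \varphi_1(\alpha+b)+O_1(\alpha+b)=\alpha+b+\rho .
\]
Hence, for $k\ge1$,
\[
\varphi_k(0)=\gamma+\min\{k\delta,e\},\quad O_k(0)+\varphi_k(0)=k\rho+\gamma,\quad \varphi_k(n)=\alpha+c=n-z_0,\quad O_k(n)=k\rho+z_0,
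\]
which is again \eqref{eq:walkvalues}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:square}}

For $Z\ne0$, the kernel of $M_\tau(Z)$ is isomorphic to the space of complex solutions of \eqref{eq:periodic}, defined for all integers $t$, with $\hat y=0$, $x(t+N)=Zx(t)$ and $\hat u(t+N)=Z\hat u(t)$. This space does not involve $\tau$, so it suffices to treat one delay. We start the block where the periodic partial sums of $d$ are least. Then $h\ge0$ and $c=n-\max h$.

The $j$-th step of the block replaces $(x(\tau+j),\hat u(\tau+j))$ by $(\hat y(\tau+j),x(\tau+j+1))$ in the vector
\begin{equation}\label{eq:stage}
\big(\hat y(\tau),\dots,\hat y(\tau+j-1),\ x(\tau+j),\ \hat u(\tau+j),\dots,\hat u(\tau+N-1)\big).
\end{equation}
Consequently, with identity matrices of suitable sizes,
\[
G_\tau\triangleq\begin{bmatrix}C_\tau&D_\tau\\ A_\tau&B_\tau\end{bmatrix}=\widehat G_{N-1}\cdots\widehat G_0,\qquad \widehat G_j=\diag\big(I,G(\tau+j),I\big).
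\]
Every minor of $\widehat G_j$ is zero or a possibly empty minor of $G(\tau+j)$, and so is nonnegative.

Let $0\le q\le c$, and let $Q_0,Q_N\subseteq\{1,\dots,n\}$ have $q$ elements each. Consider the minor of $G_\tau$ formed by all output rows, the state rows $Q_N$, the state columns $Q_0$ and all input columns. Its Cauchy--Binet expansion has nonnegative terms. To find a positive one, choose for $0<j<N$ a set $Q_j$ of $q+h(j)$ state coordinates, which is possible because $0\le q+h(j)\le n$. In \eqref{eq:stage}, select the coordinates $Q_j$ together with all input and output coordinates. This makes $q+\bar m$ coordinates for every $j$. The corresponding term is a product of minors of the matrices $G(\tau+j)$, and is positive. The minor of $G_\tau$ is therefore positive.

Taking $q=0$ gives $\det D_\tau>0$. Put $W=(-1)^{\bar m}(A_\tau-B_\tau D_\tau^{-1}C_\tau)$. Moving the $q$ state columns past the $\bar m$ input columns multiplies the minor above by $(-1)^{q\bar m}$. By Schur's formula, the minor therefore equals $\det D_\tau$ times the minor of $W$ with rows $Q_N$ and columns $Q_0$. Thus the $q$-th compound matrix of $W$ has positive entries for $1\le q\le c$.

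Order the eigenvalues $\mu_1,\dots,\mu_n$ of $W$ by nonincreasing modulus. The eigenvalues of the $q$-th compound are their products taken $q$ at a time. By Perron's theorem, a matrix with positive entries has a simple positive eigenvalue that exceeds all its other eigenvalues in modulus. Hence, for $1\le q\le c$, we have $\mu_1\cdots\mu_q>0$, and $|\mu_q|>|\mu_{q+1}|$ if $q<n$. It follows that $\mu_1>\dots>\mu_c>0$. Finally,
\[
\det M_\tau(Z)=\det D_\tau\,\det\big(ZI-(-1)^{\bar m}W\big),
\]
so $M_\tau(Z)$ is singular at $(-1)^{\bar m}\mu_1,\dots,(-1)^{\bar m}\mu_c$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:full}}

By Theorem \ref{th:rank}, full column normal rank means $\rho=0$. By the formula for $O_k(0)$ in \eqref{eq:walkvalues}, this holds exactly when the walk from $0$ never overflows.

At a step without overflow, $q_{j+1}\ge q_j+d(\tau+j)$. If $g>n$, periodicity provides a window after time $\tau$ over which the increments sum to more than $n$. The walk stays in $\{0,\dots,n\}$, so it must overflow in that window, and $\rho>0$.

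If $g\le n$, induction on $j$ shows that the walk from $0$ is $q_j=\max_{0\le i\le j}(h(j)-h(i))$ and never overflows. Then $\rho=0$, so that $\alpha\le\gamma$ and $z_\infty=\alpha=q_N$, as claimed. Also $z_0=n-c-\gamma$, which is the number of high indices in the proof of Lemma \ref{lem:walk}. Because $g\le n$, a sequence $i+h(j)$ that has taken a nonpositive value cannot later exceed $n$. Hence $i$ is high if and only if $i+\max_{0\le j\le N}h(j)>n$. This maximum lies between $0$ and $n$, and so it equals the number of high indices. \hfill$\blacksquare$

\end{document}
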